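# THE PARAMETER OF PARTIALLY SEPARABLE BARRIERS FOR VARIABLE UPPER BOUNDS WITH SEVERAL PARENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the cone defined by $|E|$ variable upper bounds on $n$ nonnegative variables, where a child may have several parents. We ask how small the parameter of a self-concordant barrier for this cone can be if the barrier is a sum of simple terms and uses no auxiliary variables. If the Hessian must have arrowhead form, the answer is exactly $|E|$ plus the number of components of the child–parent graph. If each term involves at most $d$ children, the parameter is at least $|E|/\lfloor (d+1)^2/4\rfloor$. For fixed $d$ and $|E|\ge n^{2-o(1)}$ this bound is attained asymptotically, by a logarithmic barrier in which redundant inequalities may receive negative weights. Any combination of $N$ logarithms of linear functions has parameter at least $2|E|/(2+\log_2N)^2$. For complete bipartite graphs with equal sides, this is tight within a factor $O((\ln\ln N)^5)$ when $n^3\le N\le\exp(n^\zeta)$, where $\zeta>0$ is an absolute constant.

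**Key words:** linear programming, variable upper bounds, barrier functions, self-concordance, partial separability, polynomial method.

**Running Header:** Partially Separable Barriers

## 1 Introduction

Our purpose is to find out how small the parameter of a barrier for variable upper bounds can be when the barrier must be a sum of simple terms. The starting point is the report of Todd [15], in which each bounded variable (a *child*) has a single bounding variable (its *parent*). Todd's barrier has one term for each child, and this gives it two virtues. Its Hessian has arrowhead form, with no entry linking two children, and its parameter is at most twice the number of variables. We ask whether both virtues can be kept when a child has several parents and, if not, how fast the parameter can fall as the terms are allowed to couple more children.

Without structural requirements the question is well understood. Every pointed convex cone in $\mathbb R^n$ with nonempty interior has a barrier with parameter $n$; see Hildebrand [6] and Lee and Yue [9]. For polytopes, Lee and Sidford [8], improving on the volumetric barrier of Vaidya [16], come within a polylogarithmic factor of $n$ with a barrier computable in polynomial time. Lower bounds are due to Nesterov and Nemirovskii [13], Güler and Tunçel [4], and Hildebrand [5]. These apply to all barriers, so they cannot exceed $n$ and do not measure the price of structure. With single parents there is no such price: each family is an $\ell_\infty$-cone, whose optimal barrier [3, 5] has an arrowhead Hessian.

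Let $G$ be a bipartite graph with a set $J$ of children, a set $K$ of parents, and edge set $E$. We assume that $G$ has no isolated vertex. Write $n:=|J|+|K|$, let $K(j)$ be the set of parents of $j$, and let $\gamma$ be the number of components of $G$. Our cone is

$$C:=\{x\in\mathbb R^{J\cup K}:\ 0\le x_j\le x_k,\ \ jk\in E\}.$$

Its standard barrier,

$$\Psi(x):=-\sum_{j\in J}\ln x_j-\sum_{jk\in E}\ln(x_k-x_j),$$

has parameter $|J|+|E|$, which can be of order $n^2$. When each child has one parent, it is the barrier of [15].

We say that a function $\Phi$ on $\operatorname{int}C$ has *order* $d$ if

$$\Phi(x)=\sum_{T\subseteq J,\ |T|\le d}\Phi_T(x_T,x_K).\tag{1.1}$$

This is a form of the partial separability of Griewank and Toint [2]. The terms need not be convex, and each may depend on all the parents. For fixed $x_K$ the children range over a box, so a smooth function has order 1 exactly when the child block of its Hessian is diagonal. Let $\nu_d(G)$ be the infimum of the parameters of self-concordant barriers of order $d$ for $\operatorname{int}C$, and put

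$$\lambda_d:=\lfloor(d+1)^2/4\rfloor=1,2,4,6,9,12,\ldots\quad\text{for } d=1,2,3,\ldots$$

We prove that, for every $G$,

$$\nu_1(G)=|E|+\gamma\qquad\text{and}\qquad\nu_d(G)\ge|E|/\lambda_d.\tag{1.2}$$

In particular, an arrowhead barrier with parameter $n$ exists if and only if $G$ is a forest. Our main result is that $\lambda_d$ is the right constant. For fixed $d$, as $n\to\infty$,

$$\nu_d(G)=(1+o(1))\,|E|/\lambda_d\qquad\text{whenever } |E|\ge n^{2-o(1)}.\tag{1.3}$$

The gain is thus quadratic in $d$. By contrast, splitting the children into groups of $d$ and using an optimal barrier for each group cannot give less than $|E|/d$.

The barriers attaining (1.3) are *signed logarithmic barriers*. By this we mean barriers of the form $-\sum_{i=1}^N\omega_i\ln(v_i^\top x)$, where each $v_i^\top x$ is positive on the domain and the weights $\omega_i$ may be negative. We show that every such barrier for $\operatorname{int}C$ has parameter at least $2|E|/(2+\log_2N)^2$. This is nearly tight for complete bipartite graphs with equal sides, provided $n^3\le N\le\exp(n^\zeta)$ for a small constant $\zeta$.

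All our results concern barrier parameters for $C$ in its own variables. They are not lower bounds on iteration counts, and they do not cover reformulations. (If $G$ is complete, for instance, one auxiliary variable placed between the children and the parents leaves only $O(n)$ inequalities.)

The lower bounds are proved in Section 2, and the barriers are constructed in Section 3.

## 2 Analysis

In this section we turn a barrier into a polynomial in one variable. Section 2.1 measures the growth of the barrier near certain faces of $C$, and Section 2.2 averages over these faces. Sections 2.3 and 2.4 deduce the lower bounds. The averaging is the symmetrization of Minsky and Papert [12], used as in the work of Linial and Nisan [10] and Nisan and Szegedy [14]. Arbitrary barriers have also been examined on a logarithmic scale, for a different purpose, by Allamigeon, Gaubert and Vandame [1].

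### 2.1 Growth of a barrier near a face

Let $X$ be an open convex set. A convex $C^3$ function $\Phi$ on $X$ is a *$\nu$-barrier* if it tends to $+\infty$ at every boundary point and satisfies

$$|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\nabla\Phi(x)^\top h|\le\sqrt\nu\,\|h\|_x,\tag{2.1}$$

where $\|h\|_x^2:=h^\top\nabla^2\Phi(x)h$. We use the following standard facts ([13], Sections 2.1 and 2.3).

(S1) If $x+h\notin X$, then $\|h\|_x\ge1$.

(S2) If $h$ is a recession direction of $X$, then $-\nabla\Phi(x)^\top h\ge\|h\|_x$.

(S3) If $x'$ lies in the closure of $X$, then $\nabla\Phi(x)^\top(x'-x)\le\nu$. Hence $\Phi(x+\alpha(x'-x))\le\Phi(x)-\nu\ln(1-\alpha)$ for $0\le\alpha<1$.

(S4) A sum of barriers is a barrier for the intersection of their domains, and the parameters add.

(S5) If $X$ is a cone and $\Phi$ is *$\nu$-logarithmically homogeneous*, meaning that $\Phi(\alpha x)=\Phi(x)-\nu\ln\alpha$ for $\alpha>0$, then the second inequality in (2.1) holds automatically.

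For the rest of Section 2, $\Phi$ is a $\nu$-barrier for $\operatorname{int}C$. For $0<t<\frac12$ and $S\subseteq J$, let $x^S$ be the point at which every parent equals $1$, the children in $S$ equal $1-t$, and the other children equal $\frac12$. Define

$$W(S):=\frac{\Phi(x^S)-\Phi(x^\emptyset)}{\ln(1/(2t))}.$$

In this section $o(1)$ refers to $t\downarrow0$, with $G$ and $\Phi$ fixed.

**Proposition 2.1** *For all $S\subseteq J$ and $j\in J$,*

(i) $W(S)\le\nu$;

(ii) $W(S\cup\{j\})\ge W(S)-o(1)$; *and*

(iii) $W(\{j\})\ge|K(j)|-o(1)$.

**Proof.** For (i), apply (S3) with $x=x^\emptyset$ and $1-\alpha=2t$, taking for $x'$ the point obtained by raising the children in $S$ to $1$.

For (ii), suppose $j\notin S$. Apply (S3) with $x=x^{S\cup\{j\}}$, taking for $x'$ the point obtained by lowering $x_j$ to $0$. We reach $x^S$ with some $\alpha\le\frac12$, so $\Phi(x^S)\le\Phi(x^{S\cup\{j\}})+\nu\ln2$.

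For (iii), let $x=x^{\{j\}}$ and $k\in K(j)$. The unit vector $e^k$ is a recession direction, and $x-te^k\notin\operatorname{int}C$. Thus (S1) and (S2) give $-\partial_k\Phi(x)\ge1/t$. Now let $h:=e^j+\sum_{k\in K(j)}e^k$. Since $x-\frac12h\in C$, (S3) gives $\nabla\Phi(x)^\top h\ge-2\nu$. Therefore

$$\partial_j\Phi(x^{\{j\}})\ge|K(j)|/t-2\nu.\tag{2.2}$$

Integrating this bound from $t$ to $\frac12$ yields $\Phi(x^{\{j\}})-\Phi(x^\emptyset)\ge|K(j)|\ln(1/(2t))-\nu$. □

### 2.2 Symmetrization

The constant $\lambda_d$ comes from a classical inequality of Lukács [11], whose short proof we recall.

**Proposition 2.2** *If $P$ is a polynomial of degree at most $d-1$ that is nonnegative on $[0,1]$, then*

$$P(0)\le\lambda_d\int_0^1P(u)\,du.$$

*Equality holds for some such $P$ with $P(0)=1$.*

**Proof.** If $d=2r-1$, use the Gauss–Radau rule on $[0,1]$ with $r$ nodes, one of them at $0$. If $d=2r$, use the Gauss–Lobatto rule with $r+1$ nodes. Each rule has positive weights and is exact up to degree $d-1$. The weight at $0$ is $1/r^2$ in the first case and $1/(r(r+1))$ in the second, so it is $1/\lambda_d$ in both. Equality holds if $P$ has double zeros at the interior nodes and, in the second case, a simple zero at $1$. □

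**Proposition 2.3** *Let $I\subseteq J$. Suppose that $W(S)=V(S)+o(1)$ for all $S\subseteq I$, where $V$ is a multilinear polynomial of degree at most $d$ in the indicator vector of $S$, with coefficients that may depend on $t$. Then*

$$\sum_{j\in I}|K(j)|\le\lambda_d\,\nu.$$

**Proof.** Let $S_u$ contain each element of $I$ independently with probability $u$. Then $q(u):=\mathbb E\,V(S_u)$ is a polynomial of degree at most $d$, and

$$q'(u)=\sum_{j\in I}\mathbb E\,[V(S_u\cup\{j\})-V(S_u\setminus\{j\})].$$

By Proposition 2.1 there is an $\epsilon=o(1)$ such that

$$q(1)-q(0)\le\nu+\epsilon,\qquad q'\ge-\epsilon\ \text{ on }[0,1],\qquad q'(0)\ge\sum_{j\in I}|K(j)|-\epsilon.$$

Proposition 2.2, applied to $q'+\epsilon$, gives $\sum_{j\in I}|K(j)|\le\lambda_d(\nu+2\epsilon)$. Now let $t\downarrow0$. □

### 2.3 Barriers of order $d$

**Theorem 2.1** *If $\Phi$ has order $d$, then $\nu\ge|E|/\lambda_d$. If it has order 1, then $\nu\ge|E|+\gamma$.*

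**Proof.** At $x^S$, the term $\Phi_T$ of (1.1) depends only on $S\cap T$. Thus $W$ is itself a multilinear polynomial of degree at most $d$, and Proposition 2.3 applies with $I=J$.

Now let $d=1$ and $x=x^J$. Since $\partial_j\Phi$ depends only on $x_j$ and the parents, the bound (2.2) holds at $x$ as well. Let $g^1,\ldots,g^\gamma$ be the indicator vectors of the components of $G$. Each is a recession direction with $x-g^i\notin\operatorname{int}C$, so $-\nabla\Phi(x)^\top g^i\ge1$. Since $x=\sum_ig^i-t\sum_{j\in J}e^j$, (S3) with $x'=0$ gives

$$\nu\ge-\nabla\Phi(x)^\top x\ge\gamma+|E|-2\nu t|J|.$$

Let $t\downarrow0$. □

A sparse Hessian is more restrictive than a low order. Suppose each row of the child block of $\nabla^2\Phi$ has at most $\Delta$ entries that are not identically zero. The diagonal entries are positive by (S1), so greedy coloring splits $J$ into $\Delta$ classes, within each of which all mixed derivatives vanish. Applying Proposition 2.3 with $d=1$ to each class and adding, we get $\nu\ge|E|/\Delta$. This justifies the remark on groups of children in Section 1.

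### 2.4 Sums of few logarithms

The next bound covers signed logarithmic barriers, and indeed any sum of continuous functions of linear forms.

**Theorem 2.2** *Suppose $\Phi(x)=\sum_{i=1}^Nf_i(v_i^\top x)$, where $v_i\ne0$ and $f_i$ is continuous on $\{v_i^\top x:x\in\operatorname{int}C\}$. Then*

$$\nu\ge\frac{2|E|}{(2+\log_2N)^2}.$$

**Proof.** Consider one term $f(v^\top x)$. If $v^\top x$ takes both signs on $C$, then $f$ is continuous on $\mathbb R$, and $f(v^\top x^S)$ stays bounded as $t\downarrow0$. Otherwise, after a change of sign if necessary, Farkas' lemma gives

$$v^\top x=\sum_{j\in J}\mu_jx_j+\sum_{jk\in E}\mu_{jk}(x_k-x_j)$$

with nonnegative coefficients. Let $T$ be the set of children $j$ with some $\mu_{jk}>0$. If some $\mu_j>0$, or if $T\not\subseteq S$, then $v^\top x^S$ has a positive limit and the term again stays bounded. In the remaining case $v^\top x^S=t\sum\mu_{jk}$, which is the same for all $S\supseteq T$. Hence

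$$W(S)=\sum_i\beta_i(t)\,\mathbf 1[T_i\subseteq S]+o(1),\tag{2.3}$$

where there are at most $N$ sets $T_i$ and they do not depend on $t$.

We remove the large sets by a random restriction, a standard device in circuit complexity. Let $d:=\lfloor\log_2N\rfloor+1$, and choose $I\subseteq J$ uniformly at random. The probability that $I$ contains some $T_i$ with $|T_i|>d$ is at most $N2^{-d-1}<\frac12$. By the symmetry between $I$ and its complement, $\sum_{j\in I}|K(j)|\ge|E|/2$ with probability at least $\frac12$. So some $I$ satisfies this inequality and contains no large $T_i$.

On the subsets of this $I$, the sum in (2.3) has degree at most $d$. Proposition 2.3 then gives $|E|/2\le(d+1)^2\nu/4$. □

Suppose, for example, that $|E|$ is of order $n^2$. Up to polylogarithmic factors, a barrier whose parameter matches that of Lee and Sidford must then have order at least $\sqrt n$. If it is a signed logarithmic barrier, $\ln N$ must be equally large.

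## 3 Constructions

We now build barriers that meet these bounds. Section 3.1 treats order 1. Section 3.2 describes a signed logarithmic function that behaves like a weighted barrier with slowly varying weights, and Section 3.3 uses it on complete bipartite graphs. In Section 3.4 we choose the weights and assemble the pieces.

### 3.1 An arrowhead barrier

The first step is to show that a new child with one parent can be added at a cost of one rather than two.

**Proposition 3.1** *Let $\Phi$ be a $\nu$-logarithmically homogeneous barrier for an open convex cone $X$ on which $x_k>0$. Then*

$$\Phi(x)-\ln z-\ln(x_k-z)+\ln x_k$$

*is a $(\nu+1)$-logarithmically homogeneous barrier for $\{(x,z):x\in X,\ 0<z<x_k\}$.*

**Proof.** Homogeneity is clear. The added terms equal $\ln(z^{-1}+(x_k-z)^{-1})$, so the function tends to $+\infty$ at the boundary. For a direction $(h,h_z)$, put

$$\alpha:=\frac{h_z}{z},\qquad\beta:=\frac{h_k-h_z}{x_k-z},\qquad\tau:=\frac{h_k}{x_k},\qquad\xi:=\|h\|_x.$$

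Then $\tau$ lies between $\alpha$ and $\beta$, and $\xi\ge|\tau|$ by (S1). The added terms have second derivative $\sigma:=\alpha^2+\beta^2-\tau^2\ge0$ and third derivative $-2(\alpha^3+\beta^3-\tau^3)$. It therefore suffices to prove

$$\xi^3+|\alpha^3+\beta^3-\tau^3|\le(\xi^2+\sigma)^{3/2}.$$

Since $(\xi^2+\sigma)^{3/2}-\xi^3$ is nondecreasing in $\xi$, we may take $\xi=|\tau|$. By symmetry we may also assume $0\le\tau\le\alpha$. The left-hand side is then

$$\max\{\alpha^3+\beta^3,\ 2\tau^3-\alpha^3-\beta^3\}\le\alpha^3+|\beta|^3\le(\alpha^2+\beta^2)^{3/2},$$

as required. □

List the children of each component so that every child $j$ except the first shares a parent $k(j)$ with an earlier child. Let $J'$ be $J$ with the $\gamma$ first children removed.

**Theorem 3.1** *The function $\Psi(x)+\sum_{j\in J'}\ln x_{k(j)}$ is an $(|E|+\gamma)$-barrier of order 1 for $\operatorname{int}C$. Hence $\nu_1(G)=|E|+\gamma$.*

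**Proof.** Introduce the children in the order listed, each with those of its parents that are not yet present. The terms of a first child $j$ cost $|K(j)|+1$, by (S4). For a later child, apply Proposition 3.1 with $k=k(j)$, and then add $-\ln(x_k-x_j)$ for each of its other parents. This costs $|K(j)|$ in all. The last assertion follows from Theorem 2.1. □

(With single parents this is the known barrier for a product of $\ell_\infty$-cones [3].)

### 3.2 Slowly varying weights

Section 2 suggests what an extremal barrier should do. Among the slacks of one parent, a slack that exceeds a fraction $u$ of the others should receive weight $Q'(u)$, where $Q$ is a polynomial playing the role of $q$. We smooth this rule over a wide range of scales, so that the variation of the weights hardly affects the derivatives.

Let $0<\eta\le\frac12$ and $B\ge1$. Call a polynomial $Q$ *$(\eta,B)$-admissible* if $Q(0)=0$ and

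$$Q'\ge\eta\ \text{ on }[0,1],\qquad Q'\ge1\ \text{ on }[0,\eta],\tag{3.1}$$

$$(u+\eta)|Q''(u)|\le BQ'(u),\qquad(u+\eta)^2|Q'''(u)|\le BQ'(u)\qquad(0\le u\le1).\tag{3.2}$$

Given $0<\delta\le\frac1{20}$, set

$$\kappa:=\frac{\delta}{4B},\qquad L:=\Big\lceil\frac1\kappa\ln\frac1{\kappa\eta}\Big\rceil,\qquad R:=2^L\ln\frac2\eta,\qquad m:=\Big\lceil\frac{14R^2}{\eta^2}\Big\rceil.\tag{3.3}$$

Let $c_l:=\kappa(1-\kappa)^l$ for $0\le l<L$, and let $c_L:=(1-\kappa)^L\le\kappa\eta$. These numbers sum to one, so

$$\phi(\sigma):=\sum_{l=0}^Lc_l\,e^{-\sigma/2^l}$$

decreases from $1$ to $0$ on $[0,\infty)$. Since $c_{l-1}\le(1+2\kappa)c_l$ for $1\le l\le L$, shifting the index gives $\phi(\sigma/2)\le(1+2\kappa)\phi(\sigma)+\kappa\eta$. By convexity,

$$-\sigma\phi'(\sigma)\le2(\phi(\sigma/2)-\phi(\sigma))\le\frac\delta B\,(\phi(\sigma)+\eta).\tag{3.4}$$

For an admissible $Q$ and a positive vector $s\in\mathbb R^m$, define

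$$u(t):=\frac1m\sum_{j=1}^m\phi(ts_j),\qquad f_Q(s):=m\int_0^\infty\big[Q(u(t))-Q(1)e^{-t}\big]\,\frac{dt}t.\tag{3.5}$$

This integral is elementary. Expanding the polynomial gives $Q(u(t))=\sum_ib_ie^{-t\ell_i(s)}$, with $\sum_ib_i=Q(1)$ and at most $(mL+m+1)^{\deg Q}$ terms. Each $\ell_i$ is a nonzero nonnegative combination of at most $\deg Q$ of the $s_j$. Frullani's formula $\int_0^\infty(e^{-t\ell}-e^{-t})\,dt/t=-\ln\ell$ now shows that

$$f_Q(s)=-m\sum_ib_i\ln\ell_i(s).\tag{3.6}$$

In particular, $f_Q$ is $mQ(1)$-logarithmically homogeneous.

**Proposition 3.2** *For each $s>0$ there are weights $w_j\ge\eta$ with the following properties.*

(i) *For every $h\in\mathbb R^m$, with $r_j:=h_j/s_j$,*

$$D^2f_Q(s)[h,h]\ge(1-6\delta)\sum_jw_jr_j^2,$$

$$|D^3f_Q(s)[h,h,h]|\le2(1+6\delta)\|r\|_\infty\sum_jw_jr_j^2.$$

(ii) *If at most $\eta m/2$ indices $j'$ satisfy $s_{j'}\le Rs_j$, then $w_j\ge1$.*

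*Moreover, $f_Q(s)+\eta\sum_j\ln s_j$ is nonincreasing in each $s_j$.*

**Proof.** Take

$$w_j:=\sum_{l=0}^Lc_l\,Q'(u(2^l/s_j)),$$

which is at least $\eta$ by (3.1). Under the hypothesis of (ii), every $t\ge1/s_j$ has $u(t)\le\eta/2+\phi(R)\le\eta$. So (ii) also follows from (3.1).

For $i=1,2,3$, let $\rho_i(\sigma):=(-\sigma)^i\phi^{(i)}(\sigma)\ge0$, and put

$$\bar\rho:=\frac1m\sum_j\rho_1(ts_j)=-tu'(t).$$

Below, the derivatives of $Q$ are evaluated at $u(t)$ unless stated otherwise. Averaging (3.4) and using (3.2), we obtain

$$|Q''|\,\bar\rho\le\delta Q',\qquad|Q'''|\,\bar\rho^{\,2}\le\delta^2Q'.\tag{3.7}$$

The first inequality says that $\ln Q'(u(t))$ is $\delta$-Lipschitz as a function of $\ln t$. Now define

$$w_j^{(i)}:=\int_0^\infty Q'\,\rho_i(ts_j)\,\frac{dt}t=\sum_lc_l\int_0^\infty Q'(u(2^l\sigma/s_j))\,\sigma^{i-1}e^{-\sigma}\,d\sigma.$$

The ratio of $Q'(u(2^l\sigma/s_j))$ to $Q'(u(2^l/s_j))$ differs from $1$ by at most

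$$e^{\delta|\ln\sigma|}-1\le2\delta\,(e^{|\ln\sigma|/2}-1)\le2\delta\,(\sigma^{1/2}+\sigma^{-1/2}-1).$$

Since $\Gamma(i+\frac12)+\Gamma(i-\frac12)\le3\Gamma(i)$ for $i=1,2,3$, it follows that

$$(1-4\delta)\,w_j\le\frac{w_j^{(i)}}{(i-1)!}\le(1+4\delta)\,w_j.\tag{3.8}$$

Let $U_i:=\frac1m\sum_j\rho_i(ts_j)r_j^i$. Differentiating (3.5) under the integral sign gives

$$D^2f_Q[h,h]=m\int_0^\infty(Q'U_2+Q''U_1^2)\,\frac{dt}t,$$

$$D^3f_Q[h,h,h]=-m\int_0^\infty(Q'U_3+3Q''U_1U_2+Q'''U_1^3)\,\frac{dt}t.$$

We have $|U_1|\le\bar\rho\,\|r\|_\infty$ and, by the Cauchy–Schwarz inequality, $U_1^2\le\bar\rho\cdot\frac1m\sum_j\rho_1(ts_j)r_j^2$. With (3.7), these yield

$$D^2f_Q[h,h]\ge\sum_j\big(w_j^{(2)}-\delta w_j^{(1)}\big)r_j^2,$$

$$|D^3f_Q[h,h,h]|\le\|r\|_\infty\sum_j\big(w_j^{(3)}+3\delta w_j^{(2)}+\delta^2w_j^{(1)}\big)r_j^2.$$

Part (i) follows from (3.8) and $\delta\le\frac1{20}$. Finally, $-s_j\,\partial_jf_Q=w_j^{(1)}\ge\eta$, which proves the last assertion. □

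### 3.3 A barrier for a complete block

An *$m$-block* is a complete bipartite graph with $m$ children and $m$ parents. Its slacks $s_{jk}:=x_k-x_j$ form a square matrix, and we apply (3.5) to each row and each column.

As in the analyses of Vaidya [16] and Lee and Sidford [8], the essential point is that the weighted norm must control the relative change in every slack. Here this holds because an edge of small weight lies on many four-cycles whose slacks are not much larger than its own.

**Proposition 3.3** *Let $Q$ and $\hat Q$ be $(\eta,B)$-admissible, let $m$ be as in (3.3), and let $\theta:=(1+6\delta)^2/(1-6\delta)^3$. On an $m$-block, define*

$$\Phi_0(x):=\sum_kf_Q\big((s_{jk})_j\big)+\sum_jf_{\hat Q}\big((s_{jk})_k\big).$$

*Then $\theta\Phi_0$ is a signed logarithmic barrier for $\{x:s_{jk}>0\text{ for all }j,k\}$, with parameter*

$$\theta\,(Q(1)+\hat Q(1))\,m^2.$$

*Each of its logarithms involves at most $\deg Q$ children.*

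**Proof.** The logarithmic form and the degree of homogeneity come from (3.6). So does the last assertion, since each term of the second sum involves only one child. By the last part of Proposition 3.2, each summand is bounded below on bounded sets and tends to $+\infty$ there when one of its slacks tends to zero. In view of (S5), only self-concordance remains.

Fix $x$ and a direction $h$, and let $r_{jk}:=(h_k-h_j)/s_{jk}$. Let $w_{jk}$ be the sum of the two weights that Proposition 3.2 assigns to $s_{jk}$, and put $H:=\sum_{j,k}w_{jk}r_{jk}^2$. We claim that

$$r_{jk}^2\le H\qquad\text{for all }j,k.\tag{3.9}$$

This is clear if $w_{jk}\ge1$. Otherwise, by Proposition 3.2(ii), more than $\eta m/2$ children $j'$ have $s_{j'k}\le Rs_{jk}$, and more than $\eta m/2$ parents $k'$ have $s_{jk'}\le Rs_{jk}$. Discard $j$ and $k$, and match the rest into at least $\eta m/2-1\ge6R^2/\eta$ disjoint pairs $(j',k')$. For each pair,

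$$s_{jk}=s_{j'k}+s_{jk'}-s_{j'k'}.$$

This shows that $s_{j'k'}\le2Rs_{jk}$. The same identity holds for the changes in the slacks, so

$$r_{jk}^2\le\big(R|r_{j'k}|+R|r_{jk'}|+2R|r_{j'k'}|\big)^2\le6R^2\big(r_{j'k}^2+r_{jk'}^2+r_{j'k'}^2\big).$$

Different pairs use different edges, and all weights are at least $\eta$. Summing over the pairs gives $(6R^2/\eta)\,r_{jk}^2\le6R^2H/\eta$, which is (3.9).

Proposition 3.2(i) now yields

$$D^2\Phi_0[h,h]\ge(1-6\delta)H,\qquad|D^3\Phi_0[h,h,h]|\le2(1+6\delta)H^{3/2}.$$

Hence $\theta\Phi_0$ is convex and satisfies the first inequality in (2.1). □

### 3.4 Choosing the polynomials

We first need admissible polynomials with $Q(1)$ close to zero.

**Proposition 3.4** *For $0<\eta\le\frac12$ there is an $(\eta,5)$-admissible polynomial $Q_\eta$ of degree $p:=\lceil20\eta^{-1/2}\ln(2/\eta)\rceil$ with $Q_\eta(1)\le4\eta\ln(2/\eta)$.*

**Proof.** Let $\mathcal T_p$ be the Chebyshev polynomial of degree $p$, and put

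$$Z(u):=\mathcal T_p(1-2u)/\mathcal T_p(1+2\eta).$$

The denominator is at least $\frac12(1+2\sqrt\eta)^p\ge\frac12e^{p\sqrt\eta}$. By Markov's inequality, differentiating a polynomial of degree at most $p$ multiplies its maximum modulus on $[0,1]$ by at most $2p^2$. Since $p\le40(2/\eta)^{3/2}$, we have on $[0,1]$

$$|Z|,\ |Z'|,\ |Z''|\ \le\ 8p^4e^{-p\sqrt\eta}\le8\cdot40^4(\eta/2)^{14}\le\tfrac13.$$

Because $Z(-\eta)=1$, the conditions

$$Q_\eta(0)=0,\qquad Q_\eta'(u)=\frac{3\eta\,(1-Z(u))}{u+\eta}$$

define a polynomial of degree $p$. On $[0,1]$ its derivative lies between $2\eta/(u+\eta)$ and $4\eta/(u+\eta)$. This gives (3.1) and the bound on $Q_\eta(1)$. Finally, using $u+\eta\le\frac32$,

$$\frac{(u+\eta)|Q_\eta''|}{Q_\eta'}\le\frac34+1,\qquad\frac{(u+\eta)^2|Q_\eta'''|}{Q_\eta'}\le\frac98+\frac32+2,$$

so (3.2) holds with $B=5$. □

Together with Theorem 2.1, the following result proves (1.3).

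**Theorem 3.2** *For every $d\ge1$ and $\epsilon>0$ there are constants $m$ and $M$ with the following property. For every $G$, $\operatorname{int}C$ has a signed logarithmic barrier of order $d$ with at most $M|E|$ terms and with parameter at most*

$$\Big(\frac1{\lambda_d}+\epsilon\Big)|E|+Mn^{2-1/m}.$$

**Proof.** Let $P$ be the extremal polynomial of Proposition 2.2, with $P(0)=1$. Define $Q$ by $Q(0)=0$ and $Q'=P+\epsilon/3$. Then $\deg Q\le d$ and $Q(1)=1/\lambda_d+\epsilon/3$.

Choose $\eta$ so small that $Q$ satisfies (3.1) and $\hat Q:=Q_\eta$ has $\hat Q(1)\le\epsilon/3$. Since $Q'$ is positive on $[0,1]$, (3.2) holds for some $B\ge5$. Then choose $\delta$ so small that

$$\theta\,(1/\lambda_d+2\epsilon/3)\le1/\lambda_d+\epsilon.$$

Proposition 3.3 gives a barrier of order $d$ for an $m$-block, with parameter at most $1/\lambda_d+\epsilon$ times the number of its edges. Both $m$ and the number of terms depend only on $d$ and $\epsilon$.

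Now delete the edges of $m$-blocks from $G$, one block at a time, until no $m$-block is left. By the theorem of Kővári, Sós and Turán [7], a bipartite graph on $n$ vertices with no $m$-block has $O(n^{2-1/m})$ edges, where the constant depends only on $m$. Add together the barriers of the deleted blocks, $-\ln(x_k-x_j)$ for each remaining edge, and $-\ln x_j$ for each child. The result follows from (S4). □

For complete graphs we can also let $d$ grow, and we can nearly match Theorem 2.2.

**Theorem 3.3** *There is an absolute constant $\zeta>0$ such that the following hold whenever $G$ is complete bipartite, $|J|=|K|$, and $n$ is sufficiently large.*

(i) *If $2\le d\le n^\zeta$, then $\nu_d(G)=O(|E|(\ln d)^3/d^2)$.*

(ii) *If $n^3\le N\le\exp(n^\zeta)$, then $\operatorname{int}C$ has a signed logarithmic barrier with at most $N$ terms and parameter $O(|E|(\ln\ln N)^5/(\ln N)^2)$.*

*The implied constants are absolute.*

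**Proof.** Use Proposition 3.3 with $Q=\hat Q=Q_\eta$, $B=5$ and $\delta=\frac1{20}$. By (3.3), $L=O(\ln(2/\eta))$ and $m\le(2/\eta)^{O(1)}$. The barrier of one block therefore has at most

$$N_0:=\exp\big(M_1\eta^{-1/2}\ln^2(2/\eta)\big)$$

terms, for an absolute constant $M_1\ge1$.

Suppose that $m\le\eta n$. We can cover all but at most $nm\le\eta n^2$ edges of $G$ by edge-disjoint $m$-blocks, and we also have $|J|\le\eta n^2$. Assembling the pieces as in the previous proof gives a barrier of order $p$, with at most $2n^2N_0$ terms and with parameter $O(|E|\,\eta\ln(2/\eta))$.

For (i), take $\eta:=(80\,d^{-1}\ln d)^2$. If this exceeds $\frac12$, then $d$ is bounded and $\Psi$ will do. Otherwise $\ln(2/\eta)\le2\ln d$, and so $p\le\lceil d/2\rceil\le d$.

For (ii), take $\eta:=(16M_1)^2(\ln\ln N)^4/(\ln N)^2$. For large $n$ we have $\eta\le\frac12$ and $\ln(2/\eta)\le2\ln\ln N$. Thus $N_0\le N^{1/4}$, and $2n^2N_0\le2N^{11/12}\le N$.

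In the two cases $m/\eta$ is at most a fixed power of $d$ and of $\ln N$, respectively. The condition $m\le\eta n$ therefore holds if $\zeta$ is small enough. □

We close with two limitations. The block size in (3.3) is very large, so Theorems 3.2 and 3.3 show what is possible rather than what should be implemented; only the barrier of Theorem 3.1 is as cheap to use as $\Psi$. Also, although the lower bounds hold for every graph and every $d$, we have not determined $\nu_d(G)$ for general sparse graphs when $d\ge2$. Our construction relies on four-cycles, and we do not know whether the factor $\lambda_d$ can be gained in graphs of large degree and large girth.

## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[2] A. Griewank and Ph. L. Toint. On the unconstrained optimization of partially separable functions. In M. J. D. Powell, editor, *Nonlinear Optimization 1981*, pages 301–312. Academic Press, London, 1982.

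[3] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21:860–885, 1996.

[4] O. Güler and L. Tunçel. Characterization of the barrier parameter of homogeneous convex cones. *Mathematical Programming*, 81:55–76, 1998.

[5] R. Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. *Mathematical Programming*, 142:311–329, 2013.

[6] R. Hildebrand. Canonical barriers on convex cones. *Mathematics of Operations Research*, 39:841–850, 2014.

[7] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

[8] Y. T. Lee and A. Sidford. Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.

[9] Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research*, 46:1129–1148, 2021.

[10] N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 10:349–365, 1990.

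[11] F. Lukács. Verschärfung des ersten Mittelwertsatzes der Integralrechnung für rationale Polynome. *Mathematische Zeitschrift*, 2:295–305, 1918.

[12] M. Minsky and S. Papert. *Perceptrons.* MIT Press, Cambridge, MA, 1969.

[13] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[14] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[15] M. J. Todd. Analysis of interior-point methods for linear programming problems with variable upper bounds. Technical Report 1044, School of Operations Research and Industrial Engineering, Cornell University, Ithaca, NY, 1993.

[16] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
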